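\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wid}{\mathrm{Width}}
\newcommand{\Risk}{\mathrm{Risk}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption}

\title{Sharp Rates for Dynamic Effects in Difference-in-Differences\\ with Feedback into a Markov Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In staggered Difference-in-Differences (DiD), covariate adjustment generally fails for dynamic effects once treatment moves the covariate. We determine how much any method can recover when the untreated covariate is a time-homogeneous Markov chain on $k$ states. Its transition probabilities are bounded away from zero and otherwise depend freely on the unobserved confounder. We maintain additive separability, no outcome dynamics, no direct effects of lagged covariates, bounded outcomes, and overlap. Units can adopt every $m$ periods, by any rule based on the confounder, the current covariate, and $\ell\le g$ of its lags. Suppose $m=1$ or $\ell\ge m$. For the cohort treated at date $g\ge 2m$, the worst-case width of the identified set of every dynamic effect then has exact order $(\sqrt{\ell+1}/g)^r$, where $r=m$ for $k=2$ and $r=\lfloor m/2\rfloor+1$ for $k\ge3$. With $n$ units, the minimax error is of this order plus $n^{-1/2}$. The constants do not depend on $g$, $\ell$, $n$, or the horizon.
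\end{abstract}

\section{Introduction}

Applications of Difference-in-Differences (DiD) often control for variables, such as occupation or industry, that can respond to the treatment. Knaus and Pfleiderer (2026), henceforth KP, analyze this practice with $\Delta$-SWIGs, causal graphs that contain differences of potential outcomes. Under treatment--covariate feedback, they find that conditional pre-trends can be parallel and the short-term effect identified while no valid adjustment set exists for dynamic effects. Adjustment would require the covariate that treated units would have had without treatment.

This finding leaves open what other methods can achieve. If the covariate equation may change freely over time, a long panel does not remove the problem (Proposition \ref{prop:arrows}). The natural case to examine is an equation that stays the same over time but depends arbitrarily on the unobserved confounder. Each unit's past is then informative about its untreated future. However, under staggered adoption that past also determines the cohort in which the unit ends up.

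This paper finds the exact order of the remaining uncertainty for a covariate with finitely many states and transition probabilities bounded away from zero. We work within the model class of KP, with bounded outcomes and overlap. Theorem \ref{thm:main} constructs observationally equivalent models with different dynamic effects. It also gives an estimator whose bias is at most a constant multiple of that difference.

Table \ref{tab:main} illustrates the result when adoption is possible in every period. KP point out that covariate--covariate and covariate--treatment arrows are irrelevant for their adjustment sets. Under time homogeneity, these arrows determine what can be learned. The three patterns of covariate--treatment arrows in KP's four-period graph, simulation, and three-period graph correspond to no lags, one lag, and the full history. They give the rates $1/g$, $1/g$, and $1/\sqrt g$.

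\begin{table}[ht]
\centering
\caption{Worst-case width of the identified set for $ATT(g,g+h)$, $g\ge2$, $h\ge1$}\label{tab:main}
\smallskip
\begin{tabular}{ccc|c}
Time homogeneity & $X_{s-1}\to X_s$ & Covariate parents of $D_s$ & Width\\ \hline
no & either & any & of order $1$\\
yes & no & any & $0$\\
yes & yes & none & at most $Ce^{-cg}$\\
yes & yes & $X_s$ & of order $1/g$\\
yes & yes & $X_{s-\ell},\dots,X_s$, with $\ell\le g$ & of order $\sqrt{\ell+1}/g$\\
yes & yes & $X_0,\dots,X_s$ & of order $1/\sqrt g$\\ \hline
\end{tabular}

\smallskip
{\small\textit{Note:} Setting of Section \ref{sec:prelim} with $m=1$. Rows 1--3 are Proposition \ref{prop:arrows}. Rows 4--6 follow from Theorem \ref{thm:main}.}
\end{table}

The spacing of adoption dates also matters. If they are $m$ periods apart and $\ell\ge m$, the rate $\sqrt{\ell+1}/g$ is raised to the power $m$ for a binary covariate. With three or more states, the power is $\lfloor m/2\rfloor+1$, whatever the number of states.

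Section \ref{sec:lit} reviews related work and Section \ref{sec:prelim} sets up the model. Section \ref{sec:main} starts from a binary example and then states the general result. Section \ref{sec:practice} turns to practice and Section \ref{sec:end} concludes. The main proofs are in the Appendix.

\subsection{Related Literature}\label{sec:lit}

The first related strand studies DiD with covariates affected by treatment. Caetano et al.\ (2026) obtain point identification from unconfoundedness of the untreated covariate. Botosaru and Liu (2026) use a feedback process that may vary over time but not with unobserved heterogeneity. Dukes et al.\ (2026) use sequential parallel trends, supported by a graph without unobserved common causes of treatment and covariates. We keep such common causes and restrict variation over time instead. A recent preprint (arXiv:2612.49313) allows unit-specific outcome dynamics in staggered designs and obtains identification from instruments with rich support. We use no instruments.

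The second strand concerns long panels. Chernozhukov et al.\ (2013) use time homogeneity to derive bounds that shrink with the number of periods. Browning and Carro (2014) study binary Markov chains with unit-specific transition probabilities. Arkhangelsky and Hirshberg (2023) analyze synthetic control under selection on both unobservables and past outcomes. Hahn and Newey (2004), Dhaene and Jochmans (2015), and Bonhomme et al.\ (2024) reduce incidental parameter bias to higher order. Our lower bound gives the order beyond which no such reduction is possible in our model. We are not aware of earlier matching bounds in terms of the memory of the adoption rule and the spacing of adoption dates.

Third, the proofs adapt several known ideas. Truncated scores and indistinguishable pairs come from robust statistics (Huber, 1964). The counting step in Lemma \ref{lem:selection} follows the sensitivity argument for Boolean formulas with short clauses (Boppana, 1997). Lemma \ref{lem:interp} is a Newton expansion in the spirit of Kergin (1980). Making the bias a product of estimation errors is the principle behind higher-order influence functions (Robins et al., 2008).

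\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Setting}

In periods $s=0,\dots,\mathcal T$ we observe a covariate $X_s\in\{1,\dots,k\}$, a binary treatment $D_s$ with $D_0=0$, and an outcome $Y_s$. Bars denote histories. The time-invariant confounder $U$ is unobserved and has arbitrary dimension. The structural causal model is
\begin{align*}
X_s&:=f_s(U,X_{s-1},\overline D_{s-1},U_{X_s}),\\
D_s&:=D_{s-1}+(1-D_{s-1})\,d_s(U,X_{s-\ell},\dots,X_s,U_{D_s}),\qquad s\ge1,\\
Y_s&:=\alpha(U)+\gamma_s(X_s,U_{Y_s})+D_s\,\tau_s(U,X_s,\overline D_{s-1},U_{Y_s}).
\end{align*}
Variables with negative indices are dropped. The confounder and all shocks are mutually independent. The binary functions $d_s$ vanish unless $s$ is a multiple of $m$. We call $\ell$ the \emph{memory} and $m$ the \emph{spacing}, and treat both as known.

The model falls under the sixth row of Table 1 in KP. It has single world additive separability, no outcome dynamics, no within-period effect of treatment on the covariate, and no direct effect of lagged covariates on the outcome. Feedback from treatment to later covariates is allowed.

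Let $G$ be the adoption date, with $G=\infty$ for the never-treated. Fix a multiple $g\ge2m$ of $m$, a memory $0\le\ell\le g$, and a date $t=g+h\le\mathcal T$ with $h\ge1$. The target is
\[
ATT(g,t):=\E[Y_t-Y_t(\overline0)\mid G=g].
\]

\subsection{Time-Homogeneous Covariate Dynamics}

Write $Z_s:=X_s(\overline0)$ for the untreated covariate, so that $X_s=Z_s$ for $s\le G$. Fix $0<\delta\le1/(4k^2)$, and let $\Theta$ be the set of $k\times k$ stochastic matrices with all entries at least $\delta$.

\begin{assumption}[$R^{H}$, time homogeneity]
Given $U$, the chain $(Z_s)$ has the same transition matrix $P_U\in\Theta$ in every period.
\end{assumption}

\begin{assumption}[$R^{O}$, boundedness and overlap]
$|Y_s|\le1$ and $|Y_s(\overline0)|\le1$ for all $s$. Moreover, $\Pr(G=g)\ge\delta$ and $\Pr(G=\infty,X_{g-1}=x,X_t=y)\ge\delta$ for all $x,y$.
\end{assumption}

Assumption $R^H$ concerns only the untreated world. It leaves the initial state, the distribution of $P_U$ on $\Theta$, and time effects in the outcome unrestricted.\footnote{The covariate recursion in KP's simulation is time-homogeneous, with $k=2$, $m=1$, and $\ell=1$. Its Gaussian confounders do not satisfy our boundedness conditions.}

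Let $\mathfrak M$ be the class of models that satisfy both assumptions. Define
\begin{align*}
\Wid&:=\sup\big\{|ATT_{\mathcal M}(g,t)-ATT_{\mathcal M'}(g,t)|:\ \mathcal M,\mathcal M'\in\mathfrak M\text{ give the same law of }(\overline X,\overline D,\overline Y)\big\},\\
\Risk_n&:=\inf_{\widehat\theta}\sup_{\mathcal M\in\mathfrak M}\E_{\mathcal M}\big|\widehat\theta-ATT_{\mathcal M}(g,t)\big|,
\end{align*}
where $\widehat\theta$ ranges over all estimators based on $n$ independent units. Throughout, $c$ and $C$ are positive constants that depend only on $(k,m,\delta)$ and may change from line to line.

\subsection{What Adjustment Misses}

The covariates and treatments are independent of the outcome shocks. Hence
\[
\mu(x,y):=\E[Y_t-Y_{g-1}\mid X_{g-1}=x,X_t=y,G=\infty]=\E\gamma_t(y,U_{Y_t})-\E\gamma_{g-1}(x,U_{Y_{g-1}}).
\]
For the same reason, the untreated trend of cohort $g$ is $\E[\mu(X_{g-1},Z_t)\mid G=g]$. Since $\mu$ is additive in its two arguments,
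\begin{equation}\label{eq:decomp}
ATT(g,t)=\underbrace{\E[Y_t-Y_{g-1}-\mu(X_{g-1},X_t)\mid G=g]}_{\text{conditional DiD}}
+\sum_y\mu(1,y)\,\frac{\Pr(X_t=y,G=g)-q(y)}{\Pr(G=g)},
\end{equation}
where $q(y):=\Pr(Z_t=y,G=g)$. The sum corrects what KP call wrong world control bias. Its only unobserved ingredient is
\begin{equation}\label{eq:q}
q(y)=A_{g-m}(y)-A_g(y),\qquad A_e(y):=\Pr(Z_t=y,G>e).
\end{equation}

A \emph{local weight} on dates $0,\dots,e$ is a function of the form
\[
W(z)=\prod_{s=0}^e a_s(z_{s-\ell},\dots,z_s),\qquad 0\le a_s\le1 .
\]
For each value of $U$, the probability $\Pr(G>e\mid U,\overline Z=z)$ is a local weight. The factor $a_s$ is the probability of not adopting at date $s$.

\section{The Limits of Identification}\label{sec:main}

\subsection{A Binary Covariate with Adoption in Every Period}

Let $k=2$ and $m=\ell=1$. Consider two types of units. Their transition probabilities all equal $1/2$, except that the second type stays in state 1 with probability $1/2+u$. After a transition, let a unit remain untreated with probability
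\[
\frac{\text{the smaller of the two types' probabilities of that transition}}{\text{its own type's probability of that transition}}.
\]
The untreated units of the two types then have exactly the same distribution of histories. Each period removes a share of at most $u$, so a constant share survives for $g$ periods if $u$ is of order $1/g$.

Now take the survivors in state 2 at date $g-1$. Let one type adopt at $g-1$ and the other at $g$. The types agree on transitions out of state 2, so the data cannot reveal which type went into which cohort. Their untreated futures differ by order $u$.

With a longer memory, the same thinning can be applied to blocks of $\ell$ transitions. The two laws of a block are only $O(u\sqrt\ell)$ apart in total variation, and there are about $g/\ell$ blocks. This allows $u$ of order $\sqrt\ell/g$.

\subsection{General Result}

\begin{theorem}[exact rates]\label{thm:main}
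Consider the class $\mathfrak M$ of Section \ref{sec:prelim}, with $k\ge2$, $g\ge2m$ a multiple of $m$, $0\le\ell\le g$, and $h\ge1$. Set
\[
\varepsilon:=\frac{\sqrt{\ell+1}}{g},\qquad
r:=\begin{cases}m&\text{if }k=2,\\ \lfloor m/2\rfloor+1&\text{if }k\ge3.\end{cases}
\]
\begin{enumerate}
\item[(a)] If $m=1$ or $\ell\ge m$, then $\Wid\ge c\,\varepsilon^r$ and $\Risk_n\ge c\,(\varepsilon^r+n^{-1/2})$.
\item[(b)] In all cases, $\Wid\le C\varepsilon^r$ and $\Risk_n\le C(\varepsilon^r+n^{-1/2})$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix \ref{app:lower} and part (b) in Appendix \ref{app:upper}. The estimator behind part (b) has two steps.

\textbf{Estimating a unit's transition matrix:} A unit's history determines $P_U$ only to within $g^{-1/2}$. Selection can nevertheless move the \emph{mean} of a suitable estimate by just $O(\varepsilon)$. The reason is that a unit which adopts has one first adoption date, and only the blocks near that date can have influenced the decision. Truncating each block's contribution turns this observation into a bias bound.

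\textbf{Using the periods between adoption dates:} A unit that passes an adoption date shows $m$ further transitions before it can be selected again. We cut its earlier history into $r$ segments and estimate $P_U$ on each. We then build a statistic of the $m$ new transitions that is unbiased for the untreated future if \emph{any one} of the $r$ estimates is correct. Its bias behaves like a product of $r$ terms of order $\varepsilon$.

\begin{remark}[two states versus three]
In a binary chain, every parameter can be probed by staying in a state, so each transition gains one order. With three states, a parameter can govern only the destination after leaving a state. The chain must return before that parameter is probed again, so each order takes two transitions. Lemma \ref{lem:interp} shows that two transitions suffice for every $k$.
\end{remark}

\subsection{The Role of the Assumptions and Arrows}

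The following elementary results complete Table \ref{tab:main}. Part (b) is a standard use of time homogeneity, as in Chernozhukov et al.\ (2013).

\begin{proposition}[benchmarks]\label{prop:arrows}
(a) If the matrix $P_U\in\Theta$ may change over time, then $\Wid\ge1/(2k)$, even without covariate--covariate and covariate--treatment arrows. (b) On the subclass of $\mathfrak M$ without covariate--covariate arrows, $\Wid=0$. (c) On the subclass without covariate--treatment arrows, $\Wid\le C(1-k\delta)^g$.
\end{proposition}

\begin{proof}
(a) Let $U$ determine $G\in\{g,\infty\}$ by a fair coin. Let covariates be independent and uniform, and put $Y_s=\one\{X_s=1\}$. For cohort $g$, move mass $1/(2k)$ from state 2 to state 1 in the untreated equation at date $t$. This changes the effect by $1/(2k)$ and leaves the observed law unchanged.

(b) Given $U$, the variables $Z_1,Z_2,\dots$ are i.i.d.\ and independent of $Z_0$. Thus $A_e(y)=\Pr(X_{e+1}=y,G>e)$ for $e<t$, and \eqref{eq:decomp} and \eqref{eq:q} identify the effect.

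(c) Given $U$, the chain is independent of $G$, and the laws of $Z_g$ and $Z_t$ are within $(1-k\delta)^g$ in total variation. So $|q(y)-\Pr(X_g=y,G=g)|\le(1-k\delta)^g$.
\end{proof}

\section{Practical Considerations}\label{sec:practice}

\textbf{State what the adoption decision looks at:} With adoption in every period, a worst-case width of $w$ requires on the order of $1/w$ pre-treatment periods if decisions use a fixed number of lags. It requires on the order of $1/w^2$ periods if they use the whole history.

\textbf{Bias corrections have a limit:} In the cases covered by Theorem \ref{thm:main}(a), uniform root-$n$ estimation is possible exactly when $g$ is at least of order $\sqrt{\ell+1}\,n^{1/(2r)}$. For $m=1$, no jackknife or analytical correction can make the bias uniformly $o(1/g)$. Specification tests cannot help, because the two models in the lower bound generate the same data.

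\textbf{Record covariates between adoption dates:} If the assumptions hold at the frequency of observation and $\ell\ge2$, moving from $m=1$ to $m=2$ squares the rate for every $k$.

\section{Concluding Remarks}\label{sec:end}

Under $R^H$ and $R^O$, a long covariate history makes dynamic effects approximately identified despite feedback. The attainable accuracy depends on the memory of the adoption rule, the spacing of adoption dates, and whether the covariate is binary.

The rates are worst-case statements, and particular data distributions can give narrower sets. We have not determined how the constants grow with $k$, $m$, and $1/\delta$. For $m\ge2$ and $\ell<m$ we prove only the upper bound. Continuous covariates and transition probabilities near zero are not covered.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arkhangelsky, D., \& Hirshberg, D. (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.
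\item Bonhomme, S., Jochmans, K., \& Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.
\item Boppana, R. B. (1997). The average sensitivity of bounded-depth circuits. \emph{Information Processing Letters}, 63.
\item Botosaru, I., \& Liu, L. (2026). Event studies with feedback. arXiv:2601.05493.
\item Browning, M., \& Carro, J. M. (2014). Dynamic binary outcome models with maximal heterogeneity. \emph{Journal of Econometrics}, 178.
\item Caetano, C., Callaway, B., Payne, S., \& Sant'Anna, H. (2026). Difference-in-differences with ``bad controls''. arXiv:2608.03881.
\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., \& Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81.
\item Dhaene, G., \& Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies}, 82.
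\item Dukes, O., Shahn, Z., Robins, J., \& Rotnitzky, A. (2026). Difference-in-differences for heterogeneous effects of general treatment strategies accounting for time-varying covariates. arXiv:2610.22113.
\item Hahn, J., \& Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica}, 72.
\item \emph{Heterogeneous dynamics and treatment effects in staggered designs without parallel trends}. Preprint, arXiv:2612.49313.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35.
\item Kergin, P. (1980). A natural interpolation of $C^K$ functions. \emph{Journal of Approximation Theory}, 29.
\item Knaus, M. C., \& Pfleiderer, H. (2026). Causal graphs for conditional parallel trends. arXiv:2604.12818.
\item Robins, J., Li, L., Tchetgen, E., \& van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2.
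\end{list}}

\appendix

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:lower}

We choose a one-parameter family of chains in Lemma \ref{lem:family}. Lemma \ref{lem:models} turns a linear identity between weighted path probabilities into two equivalent models. The final proof supplies the identities. In this appendix, $e:=g-m\ge m$.

\begin{lemma}\label{lem:family}
There are stochastic matrices $P_u$, $0\le u\le1/(2k)$, with entries at least $1/(2k)$, and states $x,y$, such that:
\begin{enumerate}
\item[(i)] only two entries depend on $u$; both are in row 1 and are affine with slopes $\pm1$;
\item[(ii)] the probability of any path of $m$ steps from $x$ is a polynomial in $u$ of degree at most $r-1$;
\item[(iii)] $T(u):=P_u^{m+h}(x,y)$ has nonnegative coefficients, and its coefficient of $u^r$ is at least $(2k)^{-r}$;
\item[(iv)] $x\ne1$ if $m=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
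For $k=2$, let row 1 be $(1/2+u,1/2-u)$ and row 2 be $(1/2,1/2)$. Take $x=2$ and $y=1$. The first step from $x$ does not involve $u$, which gives (ii). Also $T(u)=\frac12\sum_{i<m+h}u^i$, which gives (iii).

For $k\ge3$, put $\beta=1/(2k)$. Let all entries equal $1/k$ except
\[
P_u(1,2)=\tfrac1k+u,\quad P_u(1,3)=\tfrac1k-u,\quad P_u(2,1)=\tfrac1k+\beta,\quad P_u(2,3)=\tfrac1k-\beta.
\]
Take $y=2$, with $x=1$ for even $m$ and $x=2$ for odd $m$. Two consecutive steps cannot both involve $u$, and for odd $m$ the first step does not. The degree in (ii) is therefore at most $\lfloor m/2\rfloor$.

The probabilities $\pi_i:=P_u^i(x,\cdot)$ satisfy $\pi_{i+1}(1)=1/k+\beta\pi_i(2)$ and $\pi_{i+1}(2)=1/k+u\pi_i(1)$. So $T$ has nonnegative coefficients and dominates $u^r\beta^{r-1}\pi_j(1)$ coefficientwise, where $j=m+h-2r+1$. For odd $m$ we have $j=h\ge1$. For even $m$ we have $j=h-1\ge0$ and $\pi_0(1)=1$. In both cases the constant term of $\pi_j(1)$ is at least $1/k$.
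\end{proof}

Let $p_u(z)$ be the probability of the path $z=(z_0,\dots,z_g)$ under $P_u$ when $Z_0=2$, and let $\E_u$ be the corresponding expectation. A \emph{type} is a pair $(u,W)$, where $W$ is a local weight on $0,\dots,e$ whose factors equal one except at positive multiples of $m$.

\begin{lemma}\label{lem:models}
Let $\sigma\ne0$ be a finite signed measure on types, with total variation norm $\|\sigma\|$. Suppose
\begin{equation}\label{eq:identity}
\int W(z)\,p_u(z)\,d\sigma(u,W)=0\quad\text{for every path }z.
\end{equation}
Then $\Wid\ge\big|\int\E_u[W]\,T(u)\,d\sigma\big|\big/(2\|\sigma\|)$.
\end{lemma}

\begin{proof}
We define models $\mathcal M_+$ and $\mathcal M_-$. In both, $Y_s=\one\{X_s=y\}$, and covariates at dates after $G$ are independent and uniform. Half of the units have independent uniform covariates throughout, and a fair coin in $U$ assigns them to $G=g$ or $G=\infty$. This ensures $R^O$.

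For the other half, $U$ contains a type drawn from $|\sigma|/\|\sigma\|$, together with the sign of $\sigma$ at that type. The untreated chain has matrix $P_u$ and starts in state 2. At each date $s\le e$, an untreated unit adopts with probability $1-a_s$. The one exception is that at date $e$ all remaining negative units adopt in $\mathcal M_+$, and all remaining positive units adopt in $\mathcal M_-$. Units of this half that pass date $e$ adopt at $g$. Both models belong to $\mathfrak M$.

Cohorts before $e$ and the never-treated have the same law in both models. So do the histories $(X_0,\dots,X_e)$ on the event $G\ge e$. The two probabilities of $\{G=g,\ (X_0,\dots,X_g)=z\}$ differ by the left side of \eqref{eq:identity} divided by $2\|\sigma\|$, so they agree. Subtraction shows that cohort $e$ agrees as well. Hence the observed laws coincide.

Since $t-e=m+h$, the two values of $q(y)$ differ by
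\[
\frac1{2\|\sigma\|}\int\E_u\big[W\,P_u^{m+h}(Z_e,y)\big]\,d\sigma .
\]
We use only weights that contain the factor $\one\{z_e=x\}$, and take this to be part of the definition of a type. The integrand is then $\E_u[W]\,T(u)$. The two effects differ by the displayed quantity divided by $\Pr(G=g)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
\emph{Case $\ell\ge m$.} Let $b=m\lfloor\ell/m\rfloor\in[\ell/2,\ell]$. Split the first $e$ transitions into blocks that end at dates $e,e-b,e-2b,\dots$, where the earliest block may be shorter than $b$. There are at most $3g/\ell$ blocks, and each ends at an adoption date.

Put $u_*=c_0\sqrt\ell/g$ and $u_i=iu_*$ for $0\le i\le r$, with $c_0$ small enough that $u_r\le1/(2k)$. Let $p_i^B(z)$ be the product of the transition probabilities $P_{u_i}$ along block $B$. Define
\[
W_i(z):=\one\{z_e=x\}\prod_B\frac{\min_jp_j^B(z)}{p_i^B(z)}.
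\]
Each $(u_i,W_i)$ is a type. On histories up to $e$ that start in state 2, the weighted law
\[
\nu(z):=W_i(z)\prod_Bp_i^B(z)=\one\{z_e=x\}\prod_B\min_jp_j^B(z)
\]
does not depend on $i$.

Corresponding rows of $P_{u_0}$ and $P_{u_j}$ have Kullback--Leibler divergence at most $Cu_*^2$. By the chain rule and Pinsker's inequality, $p_0^B$ and $p_j^B$ are within $Cu_*\sqrt\ell$ in total variation, from every initial state. Thus $\min_jp_j^B$ has mass at least $1-Cu_*\sqrt\ell$. All blocks together remove mass at most $Cc_0$, and we choose $c_0$ to make this at most $1/(4k)$. Since $Z_e=x$ has probability at least $1/(2k)$, the mass of $\nu$ is at least $1/(4k)$.

Let $\sigma$ put mass $(-1)^{r-i}\binom ri$ on $(u_i,W_i)$. The left side of \eqref{eq:identity} is $\nu(z)$ times an $r$th finite difference of the probability of the last $m$ steps. It vanishes by Lemma \ref{lem:family}(ii). The $r$th forward difference at zero of every monomial is nonnegative, so Lemma \ref{lem:family}(iii) gives
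\[
\int\E_u[W]\,T(u)\,d\sigma\ge\frac1{4k}\,(2k)^{-r}\,r!\,u_*^r .
\]
As $\|\sigma\|=2^r$, Lemma \ref{lem:models} yields $\Wid\ge c\varepsilon^r$.

\emph{Case $m=1$ and $\ell=0$.} Here $r=1$ and $x\ne1$. Put $u_*=1/(4kg)$ and $\lambda_u(v)=\partial_u\log P_u(1,v)$, so that $\sum_v|\lambda_u(v)|\le4k$. The weights
\[
W_0=\one\{z_e=x\},\qquad W_{s,v}=\one\{z_{s-1}=1\}\,\one\{z_s=v\}\,W_0\quad(2\le s\le e)
\]
are products of factors that each involve a single date. When $z_0=2$ and $z_e=x$, neither the first nor the last transition involves $u$. Therefore
\begin{equation}\label{eq:score}
W_0\,\partial_up_u=\sum_{s,v}\lambda_u(v)\,W_{s,v}\,p_u .
\end{equation}
Let $\sigma$ have mass $1$ at $(u_*,W_0)$, mass $-1$ at $(0,W_0)$, and density $-\lambda_u(v)\,du$ at $(u,W_{s,v})$ for $0<u<u_*$. Then $\|\sigma\|\le3$, and integrating \eqref{eq:score} gives \eqref{eq:identity}. Put $w(u)=\E_uW_0\ge1/(2k)$. Summing \eqref{eq:score} over paths and integrating by parts gives
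\[
\int\E_u[W]\,T(u)\,d\sigma=\big[wT\big]_0^{u_*}-\int_0^{u_*}w'T\,du=\int_0^{u_*}wT'\,du\ge\frac{u_*}{(2k)^2}.
\]
Hence $\Wid\ge c/g$.

\emph{Risk.} An estimator has the same law in equivalent models, so $\Risk_n\ge\Wid/2$. Next, take independent uniform covariates and a fair coin for $G\in\{g,\infty\}$. Let all outcomes be zero, except that $Y_t$ is Bernoulli for treated units, with mean $1/2$ in one model and $1/2+1/(8\sqrt n)$ in another. By Pinsker's inequality the two samples are within $1/2$ in total variation. Le Cam's two-point bound gives $\Risk_n\ge c/\sqrt n$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:upper}

The proof has four parts:
\begin{itemize}
\item local weights correlate little with bounded martingale differences (Lemma \ref{lem:selection});
\item this yields an estimate of the transition matrix with small bias under selection (Lemma \ref{lem:robust});
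\item the biases from successive segments multiply (Lemma \ref{lem:product});
\item $m$ unselected transitions suffice to interpolate at $r$ estimates (Lemma \ref{lem:interp}).
\end{itemize}
In these lemmas, $Z$ is a chain with a fixed matrix $P\in\Theta$ and an arbitrary fixed initial state. We write $\E_{P,x}$ when both need to be displayed. The symbol $\|\cdot\|$ is the Frobenius norm, $\mathcal H$ is the space of matrices with zero row sums, and $\Theta'$ is the set of stochastic matrices with entries at least $\delta/2$. Fixing an initial part of the path turns a local weight into a local weight on the remaining dates.

\begin{lemma}\label{lem:selection}
Split the dates $1,\dots,L$ into consecutive blocks $B_1,\dots,B_J$ such that any $\ell+1$ consecutive dates meet at most two blocks. Let $\psi_j$ be a function of the path up to the end of $B_j$, with $|\psi_j|\le1$ and mean zero given the path before $B_j$. Then every local weight $W$ on $0,\dots,L$ satisfies
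\[
\sum_j|\E[W\psi_j]|\le4+2/\delta .
\]
\end{lemma}

\begin{proof}
Generate the chain from independent innovations as follows. At date $s$, draw $I_s\sim\mathrm{Bernoulli}(k\delta)$. If $I_s=1$, draw $Z_s$ uniformly, without reference to $Z_{s-1}$. Otherwise draw it from $(P(Z_{s-1},\cdot)-\delta)/(1-k\delta)$.

Take further independent uniform variables $\eta_s$, and say that test $s$ fails if $\eta_s>a_s(Z_{s-\ell},\dots,Z_s)$. Let $S$ be the event that no test fails. Then $\E[W\psi_j]=\E[\one_S\psi_j]$.

Let $S_j$ be the same event after the chain's innovations in $B_j$ are replaced by independent copies. Given the innovations before $B_j$, the event $S_j$ is independent of $\psi_j$. Hence $\E[\one_{S_j}\psi_j]=0$. Since $S$ and $S_j$ have the same probability,
\[
|\E[W\psi_j]|\le2\Pr(S_j\setminus S).
\]

Outside $S$, let $s^*$ be the first test that fails for the original path. For $S_j$ to occur, resampling must change the path at some date in $[s^*-\ell,s^*]$. At most two blocks meet this interval, and later blocks cannot affect it. A block that ends at $d<s^*-\ell$ can affect it only if $I_s=0$ for all $d<s\le s^*-\ell$. Otherwise the two paths have merged by date $s^*-\ell$.

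The date $s^*$ is a function of $(Z,\eta)$. Given $(Z,\eta)$, the $I_s$ are independent and equal one with probability $\delta/P(Z_{s-1},Z_s)\ge\delta$. Distinct blocks have distinct end dates, so
\[
\sum_j\Pr(S_j\setminus S)\le2+\sum_{i\ge1}(1-\delta)^i\le2+1/\delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:robust}
For $L\ge4$ there is a statistic $\widehat P(Z_0,\dots,Z_L)\in\Theta'$ such that, for all $P\in\Theta$, all initial states, and all local weights $W$,
\[
\E\|\widehat P-P\|^2\le\frac CL,\qquad\big\|\E[W(\widehat P-P)]\big\|\le\frac{C\sqrt{\ell+1}}L .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one block.} Fix $b\ge2$, $Q\in\Theta$, and a state $x$. We construct an $\mathcal H$-valued function $\varphi_{Q,x}$ of $b$ transitions from $x$ such that
\begin{equation}\label{eq:block}
\|\varphi_{Q,x}\|\le C/\sqrt b,\qquad\big\|\E_{P,x}\varphi_{Q,x}-(P-Q)\big\|\le C\sqrt b\,\|P-Q\|^2\quad\text{for all }P\in\Theta.
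\end{equation}
For $H\in\mathcal H$, the score is $\Lambda_Q(H)=\sum_{i=1}^bH(Z_{i-1},Z_i)/Q(Z_{i-1},Z_i)$. Under $Q$ it is a sum of martingale differences bounded by $\|H\|/\delta$. Define $V\in\mathcal H$ by $\langle V,H\rangle=\Lambda_Q(H)/\sqrt b$. Azuma's inequality gives $\E_{Q,x}\|V\|^4\le C$. Every state has probability at least $\delta$ at each positive date, so
\[
\E_{Q,x}\langle V,H\rangle^2\ge\frac{b-1}b\,\delta\|H\|^2\ge\frac\delta2\|H\|^2 .
\]
Let $V^K=V\one\{\|V\|\le K\}$. Truncation lowers this quadratic form by at most $C\|H\|^2/K^2$. For a large constant $K$, the symmetric operator $\Gamma H:=\E_{Q,x}[V^K\langle V,H\rangle]$ on $\mathcal H$ therefore has eigenvalues at least $\delta/4$. Put
\[
\varphi_{Q,x}:=b^{-1/2}\,\Gamma^{-1}\big(V^K-\E_{Q,x}V^K\big).
\]
This satisfies the first bound in \eqref{eq:block}.

For the second, let $H=P-Q$, $Q_v=Q+vH\in\Theta$, and $M(v)=\E_{Q_v,x}\varphi_{Q,x}$ for $0\le v\le1$. Then $M(0)=0$ and $M'(0)=\E_{Q,x}[\varphi_{Q,x}\Lambda_Q(H)]=H$. Moreover,
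\[
M''(v)=\E_{Q_v,x}\Big[\varphi_{Q,x}\Big(\Lambda_{Q_v}(H)^2-\sum_{i=1}^b\frac{H(Z_{i-1},Z_i)^2}{Q_v(Z_{i-1},Z_i)^2}\Big)\Big]
\]
has norm at most $Cb^{-1/2}\cdot b\|H\|^2$. Taylor's theorem gives \eqref{eq:block}.

The error in \eqref{eq:block} is also at most $C\|P-Q\|$. This follows from the second bound if $\|P-Q\|\le b^{-1/2}$, and from the first otherwise.

\emph{Step 2: a pilot estimate.} Let $b=\min\{\ell+2,\lfloor L/2\rfloor\}$ and $J=\lfloor L/(2b)\rfloor$, so that $L/4\le Jb\le L/2$. Form the empirical transition matrix of the first $L_0=L-Jb$ transitions, with uniform rows for unvisited states. Let $Q$ be its projection onto the convex set $\Theta$.

The number $N_x$ of transitions from $x$ stochastically dominates a Binomial$(L_0-1,\delta)$ variable. So $N_x\ge cL$ outside an event of probability $C/L$. If $N_{xy}$ counts transitions from $x$ to $y$, the martingale $N_{xy}-N_xP(x,y)$ has second moment at most $L$. Hence $\E\|Q-P\|^2\le C/L$.

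\emph{Step 3: correction.} Split the remaining transitions into $J$ blocks of length $b$. Either $b>\ell$ or $J=1$, so the blocks meet the condition of Lemma \ref{lem:selection}. Let $\varphi_j$ be the statistic of Step 1 on block $j$, using the pilot $Q$ and the state from which the block starts. Let $M_j$ be its conditional mean given the earlier path. Put $\widetilde P=Q+J^{-1}\sum_j\varphi_j$. Then
\[
\widetilde P-P=\frac1J\sum_j(\varphi_j-M_j)+\frac1J\sum_j\big(M_j-(P-Q)\big).
\]
The first term has second moment at most $C/(Jb)\le C/L$. Apply Lemma \ref{lem:selection} to each of its entries, conditionally on the pilot segment. Its $W$-weighted mean is then at most $C/(J\sqrt b)\le C\sqrt b/L$ in norm. By Steps 1 and 2, the second term has second moment at most $C/L$ and expected norm at most $C\sqrt b/L$. So $\widetilde P$ satisfies both claims.

Finally, $\widetilde P$ is bounded, has unit row sums, and lies outside $\Theta'$ with probability at most $C/L$. Replacing it by the uniform matrix on that event preserves both bounds.
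\end{proof}

\begin{lemma}\label{lem:product}
Split the first $e$ transitions into $j\le r$ consecutive segments, each of length at least $L\ge4$. Let $\widehat P_i$ be the statistic of Lemma \ref{lem:robust} on segment $i$, and let $\zeta=(Z_{e-\ell},\dots,Z_e)$. Suppose that, for every value of $\zeta$, the smooth function $\Phi(Q_1,\dots,Q_j;\zeta)$ on $(\Theta')^j$ vanishes whenever some $Q_i$ equals $P$, and that its derivatives of orders $0,\dots,2j$ are bounded by one. Then every local weight $W$ on $0,\dots,e$ satisfies
\[
\big|\E[W\,\Phi(\widehat P_1,\dots,\widehat P_j;\zeta)]\big|\le C\big(\sqrt{\ell+1}/L\big)^j .
\]
\end{lemma}

\begin{proof}
For $j=1$, expand
\[
\Phi(\widehat P_1;\zeta)=\langle\nabla\Phi(P;\zeta),\widehat P_1-P\rangle+O(\|\widehat P_1-P\|^2).
\]
Each coordinate of the gradient is a bounded function of $\zeta$. Its positive and negative parts can be absorbed into the last factor of $W$. Lemma \ref{lem:robust} then bounds both terms.

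For $j>1$, let the last segment start at date $e'$, and put $\zeta'=(Z_{e'-\ell},\dots,Z_{e'})$. Write $W=W'W''$, where $W'$ collects the factors with $s\le e'$. For fixed matrices $Q_1,\dots,Q_{j-1}$, define
\[
\Psi(Q_1,\dots,Q_{j-1};\zeta'):=\E\big[W''\,\Phi(Q_1,\dots,Q_{j-1},\widehat P_j;\zeta)\mid Z_0,\dots,Z_{e'}\big].
\]
By locality and the Markov property, the right side depends on the past only through $\zeta'$. It vanishes whenever some $Q_i$ equals $P$.

Every derivative of $\Phi$ in its first $j-1$ arguments still vanishes at $Q_j=P$. The case $j=1$, applied to the last segment, therefore bounds the derivatives of $\Psi$ of orders $0,\dots,2j-2$ by $C\sqrt{\ell+1}/L$. The expectation in the lemma equals $\E[W'\,\Psi(\widehat P_1,\dots,\widehat P_{j-1};\zeta')]$, and induction completes the proof.
\end{proof}

\begin{lemma}\label{lem:interp}
For all states $x,y$ and all $N\ge1$, there is a function $\xi(Q_1,\dots,Q_r;Z_0,\dots,Z_m)$ such that
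\[
\E_{P,x}\,\xi=P^N(x,y)\quad\text{whenever }P\in\{Q_1,\dots,Q_r\}.
\]
Its derivatives of orders $0,\dots,2r$ in $(Q_1,\dots,Q_r)\in(\Theta')^r$ are bounded by $C$, uniformly in $N$.
\end{lemma}

\begin{proof}
Consider smooth functions of one or more positive stochastic matrices, indexed by $N$. Call such a function \emph{regular} if each derivative is bounded on compact sets, uniformly in $N$.

The function $P\mapsto P^N(x,y)$ is regular. Indeed, a derivative of order $j$ is a sum of entries of products $P^{n_0}H_1P^{n_1}\cdots H_jP^{n_j}$, with $H_i\in\mathcal H$ and $n_0$ determined by $n_1,\dots,n_j$. If the entries of $P$ are at least $\delta'$, then $\|HP^n\|_\infty\le(1-k\delta')^n\|H\|_\infty$ in the maximum row sum norm. The sum over $n_1,\dots,n_j$ is thus bounded independently of $N$.

We prove the claim for any regular $F(P)$, which may have further matrix arguments.

\emph{Case $k=2$.} Let $x'$ be the other state, and use the coordinates $p=P(x,x')$ and $p'=P(x',x)$. Any regular $R$ satisfies
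\[
R(P)=R(Q_1)+\Big\langle P-Q_1,\int_0^1\nabla R\big(Q_1+v(P-Q_1)\big)\,dv\Big\rangle .
\]
The coordinates of the integral are regular. Expand them in the same way around $Q_2$, and continue up to $Q_{r-1}$. Evaluate the last remainder functions at $Q_r$. The result is a polynomial in $(p,p')$ of degree at most $r-1=m-1$. Its coefficients are regular in $(Q_1,\dots,Q_r)$, and it equals $R$ at every $Q_i$.

Apply this to $R=F/p$ and multiply by $p$. We obtain a linear combination of the functions $p(1-p)^i(1-p')^j$ with $i+j\le m-1$. Such a function is the probability of staying at $x$ for $i$ steps, moving, and staying at $x'$ for $j$ steps. This path has at most $m$ steps. Replacing each probability by the indicator of its path gives $\xi$.

\emph{Case $k\ge3$.} We show by induction on $r$, for all initial states $x$, that $2(r-1)$ steps suffice. This is enough because $2(r-1)\le m$. For $r=1$, take $\xi=F(Q_1)$.

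For the induction step, use the ratios of two-step paths with a common endpoint,
\[
\rho_{vw}(P):=\frac{P(x,v)P(v,w)}{P(x,x)P(x,w)} .
\]
These ratios determine $P$. To see this, let $M$ be a positive matrix with Perron root $\lambda$ and right Perron vector $\omega$, and put
\[
\Pi(M)(v,w):=\frac{M(v,w)\,\omega(w)}{\lambda\,\omega(v)} .
\]
This is a positive stochastic matrix, and $\Pi$ is smooth because the Perron root is simple. For $M=\rho(P)$ we have $\omega=P(x,\cdot)$ and $\lambda=1/P(x,x)$. Hence $\Pi(\rho(P))=P$.

Integrating $F\circ\Pi$ along the segment from $\rho(Q_1)$ to $\rho(P)$ gives
\begin{equation}\label{eq:newton}
F(P)=F(Q_1)+\sum_{v,w}\kappa_{vw}(P)\,F_{vw}(P),
\end{equation}
where
\begin{align*}
\kappa_{vw}(P)&:=P(x,v)P(v,w)-\rho_{vw}(Q_1)\,P(x,x)P(x,w),\\
F_{vw}(P)&:=\frac1{P(x,x)P(x,w)}\int_0^1\partial_{vw}(F\circ\Pi)\big((1-u)\rho(Q_1)+u\rho(P)\big)\,du .
\end{align*}
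Each $F_{vw}$ is regular in $(P,Q_1)$. By induction, there is a regular statistic $\xi_{vw}$ of $2(r-2)$ steps from $w$ whose mean equals $F_{vw}(P)$ for $P\in\{Q_2,\dots,Q_r\}$. Set
\[
\xi:=F(Q_1)+\sum_{v,w}\big(\one\{Z_1=v\}-\rho_{vw}(Q_1)\one\{Z_1=x\}\big)\,\one\{Z_2=w\}\,\xi_{vw}(Z_2,Z_3,\dots).
\]
By the Markov property, $\E_{P,x}\xi=F(Q_1)+\sum_{v,w}\kappa_{vw}(P)\,\E_{P,w}\xi_{vw}$. At $P=Q_1$ all $\kappa_{vw}$ vanish, so this equals $F(P)$. At the other $Q_i$ it equals $F(P)$ by \eqref{eq:newton}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Fix $y$ and $e\in\{g-m,g\}$, and note that $e\ge g/2$. We construct an observed variable $\Xi_{e,y}$ with
\begin{equation}\label{eq:Xi}
|\Xi_{e,y}|\le C,\qquad|\E\,\Xi_{e,y}-A_e(y)|\le C\varepsilon^r .
\end{equation}
On $\{G>e\}$ we have $G\ge e+m$, so $X_s=Z_s$ for $s\le e+m$. If $t\le e+m$, take $\Xi_{e,y}=\one\{G>e,X_t=y\}$. If $e<4r$, then $\varepsilon\ge c$ and we may take $\Xi_{e,y}=0$.

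Otherwise, split the first $e$ transitions into $r$ segments of length at least $L=\lfloor e/r\rfloor\ge\max\{4,cg\}$. Compute $\widehat P_1,\dots,\widehat P_r$ on these segments. Take $\xi$ from Lemma \ref{lem:interp} with $x=X_e$ and $N=t-e$, and put
\[
\Xi_{e,y}:=\one\{G>e\}\;\xi(\widehat P_1,\dots,\widehat P_r;X_e,\dots,X_{e+m}).
\]
Condition on $(U,Z_0)$. Write $P=P_U$, and let $W=\Pr(G>e\mid U,\overline Z)$, which is a local weight. By the Markov property at date $e$, the conditional mean of $\Xi_{e,y}-\one\{G>e,Z_t=y\}$ is
\[
\E\big[W\,\Phi(\widehat P_1,\dots,\widehat P_r;Z_e)\big],\qquad
\Phi(Q_1,\dots,Q_r;x):=\E_{P,x}\,\xi(Q_1,\dots,Q_r;\cdot)-P^N(x,y).
\]
By Lemma \ref{lem:interp}, the function $\Phi/C$ satisfies the conditions of Lemma \ref{lem:product}. The conditional mean is therefore at most $C\varepsilon^r$ in absolute value. Averaging over $(U,Z_0)$ proves \eqref{eq:Xi}.

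In \eqref{eq:decomp}, replace $q(y)$ by $\E[\Xi_{g-m,y}-\Xi_{g,y}]$. By \eqref{eq:q} and $R^O$, the resulting functional of the observed law is within $C\varepsilon^r$ of $ATT(g,t)$ in every model in $\mathfrak M$. Hence $\Wid\le C\varepsilon^r$.

This functional is a fixed rational function of finitely many means of bounded observed variables, and its denominators are probabilities of at least $\delta$. Replace the means by sample averages, raising any estimated denominator below $\delta$ to $\delta$. The resulting map is Lipschitz, so sampling adds an expected error of at most $C/\sqrt n$.
\end{proof}

\end{document}
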